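# The Limits of Adversarial Elicitation with Restricted Discretion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a principal learn from an agent with state-independent preferences if he plays her worst non-pooling equilibrium? Iakovlev (2026) lets her mix a committed plan with unrestricted discretion and arrives at one yes-no question. I bound the guarantee of every mechanism in which she sees one report and then chooses from a menu fixed in advance, when her payoff is affine in a $d$-dimensional state. Under a linear independence condition on payoffs the bound is exact, and rare review between two preset options approaches it. For $d=1$ the bound is the full-commitment value of two messages. For a standard Gaussian state and quadratic loss, every such mechanism has worst-case total squared error at least $c\,d^{-1/3}$. If the principal can impose a cost on the agent at no cost to herself, she can guarantee error at most $C\,d^{-1/3}$.

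## 1 Introduction

What is the most that a human reviewer can add to an automated decision rule? Iakovlev (2026) gives a strategic reason to keep one. An agent whose preferences do not depend on the state can feed noise to a committed rule for free. A reviewer interprets his reports, so her decisions change when the reports lose their meaning. That paper ranks mechanisms by their worst equilibrium other than pooling on one message. Its mechanisms follow a plan with some probability and otherwise leave the reviewer entirely free. Its main theorem singles out one "polarizing" yes-no question.

An institution has more instruments than this. It can review some reports more often than others, and it can limit what the reviewer may do. To find how far such instruments go, I let the principal attach an arbitrary menu of lotteries to each report. I keep the equilibrium concept, and I take her payoff to be affine in a state $\theta\in\mathbb R^d$. Every finite-state model can be written this way. There are three findings.

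- **The guarantee has a sharp ceiling.** A convex duality formula bounds the guarantee of every menu design. If the payoff functions are linearly independent, the bound is approached by reviewing rarely and offering the reviewer two options (Theorem 1).
- **The yes-no limit holds for scalar states.** When $d=1$, the ceiling is the value of the best two-message mechanism under full commitment. When the states are finitely many and each is an extreme point of their convex hull, it is the entire full-commitment payoff (Propositions 1 and 2).
- **The Gaussian loss is of order $d^{-1/3}$.** Let the principal estimate a standard Gaussian vector. Whatever the agent's state-independent preferences, her worst-case total squared error is at least $c\,d^{-1/3}$. If she can also impose a delay that only he dislikes, she can guarantee $C\,d^{-1/3}$ (Theorem 2).

The last finding is the main one. Its error is summed over all $d$ coordinates. One Gaussian decision handled alone costs $1-2/\pi$, the error from learning only a sign. With the delay available, a long list of such decisions handled jointly costs less in total than that single decision.

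Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives an example in which free discretion is worthless and restricted discretion is valuable. Sections 5 and 6 contain the benchmarks and the results, and Section 7 their scope. Sections 8 and 9 collect the cited inequalities and the proofs.

## 2 Literature

The closest work is Iakovlev (2026). I take from it the objective, the exclusion of perfect pooling, and the idea of making the agent indifferent only when the reviewer's responses are extreme. None of my proofs relies on its theorems. Contracts that restrict a principal's later choices appear in Bester and Strausz (2001), under favorable equilibrium selection.

The formula in Theorem 1 joins two known objects. One is the payoff a sender can secure in Lipnowski and Ravid (2020). The other is the convex price function of Dworczak and Martini (2019) and Dworczak and Kolotilin (2024). Kleiner, Moldovanu, Strack and Whitmeyer (2024) study the polyhedral partitions associated with such functions.

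Many dimensions are known to help communication. In Chakraborty and Harbaugh (2010), a sender with linear state-independent preferences can reveal all but one direction of the state. Jackson and Sonnenschein (2007) link decisions so that the loss per decision vanishes. Lipnowski and Ravid (2026) compare best and worst equilibria in a multidimensional quadratic model with a common ideal action and a receiver restricted to linear rules. These papers do not study the guarantee considered here.

The construction for Theorem 2 uses the random polytopes of Nazarov (2003), who introduced them to match Ball's (1993) bound on Gaussian surface area. The lower bound tracks a quantity related to the convex influence of De, Nadimpalli and Servedio (2022). Using optimal transport to make a signal independent of a given statistic is an idea from work on fairness and privacy (Chzhen et al. 2020; Strack and Yang 2024).

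## 3 The Model

An agent (he) observes a state $\theta\in\mathbb R^d$, drawn from a prior with finite mean $\bar\theta$. A principal (she) takes an action $a\in\mathcal A$. Their payoffs are $u_A(a)$ and

$$u_P(a,\theta)=\psi_0(a)+\sum_{j=1}^d\psi_j(a)\theta_j,$$

with $\sup_a u_P(a,x)<\infty$ for every $x$. An additive term that depends on $\theta$ alone can be replaced by its mean, so quadratic loss is covered. Payoffs extend linearly to the set $\Delta(\mathcal A)$ of finitely supported lotteries.

A *review mechanism* $Q$ consists of finitely many messages and a nonempty convex menu $D_m\subseteq\Delta(\mathcal A)$ for each message $m$. The agent sends $m$. The principal, acting as reviewer, sees it and chooses from $D_m$.

The mechanisms $(\pi,\chi)$ of Iakovlev (2026) are the case $D_m=\chi\pi_m+(1-\chi)\Delta(\mathcal A)$. A *guideline mechanism* replaces $\Delta(\mathcal A)$ in this expression by the mixtures of two lotteries, which may depend on $m$.

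**Equilibrium.** A messaging strategy $\sigma$ gives each message a probability $p_m$. If $p_m>0$, the message is *on path* and has a posterior mean $x_m$. An equilibrium consists of $\sigma$ and choices $\alpha_m\in D_m$ such that:

1. Every on-path message maximizes $u_A(\alpha_m)$ over all messages.
2. For on-path $m$, the choice $\alpha_m$ maximizes $u_P(\cdot,x_m)$ on $D_m$. Off path, it is optimal for some belief.
3. At least two messages are on path.

**Implementation.** The *guarantee* of $Q$ is the infimum of the principal's equilibrium payoffs. If there is no equilibrium, it is her no-communication payoff $V_B=\sup_a u_P(a,\bar\theta)$. Let $V^\dagger$ be the supremum of guarantees over review mechanisms, and let $V^\star\le V^\dagger$ be the supremum over mechanisms $(\pi,\chi)$.

## 4 Illustrative example

Let $\theta$ be uniform on $\{0,\frac12,1\}$, with $\mathcal A=[0,1]$, $u_P=1-(a-\theta)^2$ and $u_A=\sqrt a$. In terms of $s=\sqrt a$, the principal's payoff at posterior mean $x$ can be written as $\gamma_x(s)=\frac7{12}+2xs^2-s^4$. Here $V_B=\frac56$.

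**Lemma 1.** *In this environment $V^\star=V_B$, while $V^\dagger>V_B+0.008$.*

*Proof.* Put $s_0=1/\sqrt2$. For $x\le\frac34$,

$$\gamma_x(s)-\gamma_x(s_0)-4s_0(x-\tfrac12)(s-s_0)=(s-s_0)^2\left(2x-\tfrac32-s^2-2ss_0\right)\le0.$$

All on-path messages give the same expected $s$, and their means average to $\frac12$. So an equilibrium whose means are all at most $\frac34$ pays at most $V_B$.

Every $(\pi,\chi)$ with an equilibrium has one of this kind. If $\chi=1$, the agent can babble. Otherwise message $m$ pays him $(1-\chi)(c_m+\sqrt{x_m})$, where $c_m=\chi u_A(\pi_m)/(1-\chi)$. Order the messages so that $c_1\ge c_2\ge\cdots$.

The means of an event of probability $p$ and of its complement differ by at most $\min\{p,1-p,\frac13\}/(2p(1-p))\le\frac34$. Hence, if message 1 is on path, another on-path message has $x_m-x_1\le\frac34$. If it is off path, some on-path message has $x_m\le\frac12$. Either way, $c_1-c_2\le\sqrt{3/4}$.

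Now garble the split with means $(0,\frac34)$ until $\sqrt{x_2}-\sqrt{x_1}=c_1-c_2$. Answer all other messages with action $0$. This is an equilibrium, so $V^\star=V_B$.

For the second claim, ask whether $\theta=1$ and use the following guidelines.

- After *no*, the reviewer chooses between actions $0$ and $\frac12$. Action $0$ is optimal exactly when $x_{no}\le\frac14$.
- After *yes*, she chooses between action $\frac12$ and the lottery that gives $1$ with probability $\frac34$ and $0$ otherwise. The lottery is optimal exactly when $x_{yes}=1$.

Review gives the agent at least $0$ after *no* and at most $\frac34$ after *yes*. Let $\pi_{yes}$ give $s=\frac45$ with probability $\frac56$ and $s=0$ otherwise. For $\chi$ near one, let $\pi_{no}$ give $s=\frac23+\frac{3(1-\chi)}{4\chi}$.

The agent is then indifferent only if both review bounds bind. This requires $x_{yes}=1$ and $x_{no}\le\frac14$, which holds exactly when he answers truthfully. As $\chi\to1$, the payoff in this unique equilibrium tends to $0.8415\ldots$ ∎

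## 5 Benchmarks

For a feasible agent payoff $u$, define

$$W_u(x)=\sup\{u_P(\alpha,x):\ \alpha\in\Delta(\mathcal A),\ u_A(\alpha)=u\}.$$

This function is convex in $x$. With full commitment and favorable selection, the principal needs only to give all messages the same $u$. Her values with full revelation and with at most two messages are

$$\overline V=\sup_u\mathbb E\,W_u(\theta),\qquad \overline V_2=\sup_u\ \sup_{\sigma\text{ with at most two messages}}\ \sum_m p_mW_u(x_m).$$

## 6 Worst-case implementation

### 6.1 What review cannot detect

The reviewer reacts to what each message means. She does not react to how often it is sent.

**Lemma 2 (Reweighting).** *Take an equilibrium of $Q$ with on-path messages $S$, means $(x_m)_{m\in S}$ and agent payoff $u$. Let $P$ be the set of probability vectors of strategies on $S$ under which each message used still has mean $x_m$. Then the guarantee of $Q$ is at most*

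$$\min_{p\in P}\sum_{m\in S}p_mW_u(x_m).$$

*Proof.* Let $\sigma$ be the equilibrium strategy, and let $\sigma'$ generate $p\in P$. For $0<t\le1$, the strategy $t\sigma+(1-t)\sigma'$ has the same on-path messages and means as $\sigma$. With the original choices $\alpha_m$, it is an equilibrium. As $t\to0$, its payoff tends to $\sum p_mu_P(\alpha_m,x_m)\le\sum p_mW_u(x_m)$.

The set $Z$ of vectors $\big(\mathbb E\sigma(m|\theta),\ \mathbb E[\sigma(m|\theta)\theta]\big)_{m\in S}$ is convex. It is also compact, as a continuous image of the weak\* compact set of strategies. So $P$ is compact and the minimum is attained. ∎

### 6.2 Characterization

A *score* $\phi$ is a maximum of finitely many affine functions on $\mathbb R^d$. Define

$$\widehat V=\sup_{u,\phi,\sigma}\Big\{\min_{m\text{ on path}}\big[W_u(x_m)+\phi(x_m)\big]-\mathbb E\phi(\theta)\Big\},\tag{1}$$

where $\sigma$ has finitely many messages. Taking $\phi=0$ and one message gives $\widehat V\ge V_B$. Jensen's inequality gives $\widehat V\le\overline V$.

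**Assumption 1.** The functions $1,u_A,\psi_0,\dots,\psi_d$ on $\mathcal A$ are linearly independent.

The example satisfies this, since $1,\sqrt a,a,a^2$ are independent.

**Theorem 1 (Ceiling).** *In every environment of Section 3, $V^\dagger\le\widehat V$. Under Assumption 1, $V^\dagger=\widehat V$. In that case, each payoff below $\widehat V$ is guaranteed by a guideline mechanism for every $\chi<1$ close enough to one.*

The reviewer's choice between two options tests one linear inequality about her posterior mean. Failing the test rewards the agent after one designated message and punishes him after all others. Any failure on path would therefore force pooling. The score adds the passed tests into a payoff bound.

**Proposition 1.** *If $d=1$, then $\widehat V=\overline V_2$.*

With a scalar state, no review mechanism beats the best yes-no question. Under Assumption 1, guidelines let the principal choose that question freely.

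**Proposition 2.** *If the prior has finite support and each state is an extreme point of the convex hull of that support, then $\widehat V=\overline V$.*

Any $n$ states can be placed at the vertices of a simplex in $\mathbb R^{n-1}$. So guidelines approach $\overline V$ whenever $1,u_A,u_P(\cdot,\theta_1),\dots,u_P(\cdot,\theta_n)$ are linearly independent.

### 6.3 Many decisions

Proposition 2 does not apply to a prior with a density. The next result treats the leading case. Let $\theta\sim N(0,I_d)$. Each action specifies an estimate $y\in\mathbb R^d$, possibly along with other things, and $u_P=-|y-\theta|^2$. Thus $V_B=-d$.

**Theorem 2 (Cube-root law).** *There are absolute constants $c,C>0$ such that the following hold in this environment for every $d\ge1$.*

*(a) For every state-independent $u_A$, every review mechanism has guarantee at most $-c\,d^{-1/3}$.*

*(b) Let $\mathcal A=\mathbb R^d\times[0,\infty)$ and $u_A(y,t)=b(y)-t$, where $b$ is any function. Then some guideline mechanism has guarantee at least $-C\,d^{-1/3}$.*

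In (b), the delay $t$ can offset the agent's bias, so $\overline V=0$. The whole loss comes from equilibrium selection.

### 6.4 Proof Sketch

This subsection gives only the intuition for the exponent.

For (a), take the least informative reweighting of an equilibrium, and let $\varepsilon$ be its squared error. Duality gives a convex function $F$ that vanishes at all its posterior means. Normalize $F$ to have unit size. A typical state lies within $\sqrt\varepsilon$ of a zero of $F$, so $F$ is steep. Convexity turns this into a covariance with $|\theta|^2$ of order at least $1/\varepsilon$. But the report reveals $|\theta|^2$ up to $\sqrt{d\varepsilon}$ and barely moves the expectation of $F$. Hence $1/\varepsilon\lesssim\sqrt{d\varepsilon}$.

For (b), the score is a large multiple of $\max_i\langle g_i,\theta\rangle$, with enough random unit vectors $g_i$ that the maximum is about $r$. The agent names the maximizing direction and describes $\theta$ while concealing the value of the maximum. Concealment costs $1/r^2$ in the angular coordinates and $r^4/d$ in the radius. These balance at $r=d^{1/6}$.

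## 7 Discussion

The two ceilings in Theorems 1 and 2(a) rest on Lemma 2, which uses only that the reviewer responds to the posterior mean. They cover review rates that depend on the report. They also survive delegation to a reviewer who shares the prior and has a different payoff affine in $\theta$.

They do require that the reviewer see the agent's single report and nothing else. Garbled reports, outside evidence and longer dialogues are not covered.

The positive results exclude perfect pooling by assumption and rely on exact indifference, as in Iakovlev (2026). The mechanism in Theorem 2(b) uses superpolynomially many messages, and I do not determine the best constants.

## 8 Appendix: inequalities used

Write $\mathsf W$ for the quadratic Wasserstein distance and $\chi_d$ for the law of the length of a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between lines. Besides standard facts about $\chi_d$, I use four published results.

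**(I1)** (Carbery and Wright 2001.) Under any log-concave probability measure, every polynomial $F$ of degree at most two satisfies $\mathbb EF^2\le C(\mathbb E|F|)^2$.

**(I2)** (Paouris and Valettas 2018, Theorem 2.1.) Let $F$ be an integrable convex function of a standard Gaussian vector, with median $\mu$, and let $\Phi$ be the standard normal distribution function. Then $\Pr\big(F-\mu<-t\,\mathbb E(F-\mu)^+\big)\le\Phi(-ct)$ for $t>0$. Since $|\mu|\le2\mathbb E|F|$, it follows that $\|F^-\|_2\le C\,\mathbb E|F|$, where $F^-=\max\{-F,0\}$.

**(I3)** (Peyre 2018, Theorem 1.) For probability measures, $\mathsf W(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$. Let $\mu$ be standard Gaussian, and let $d\nu/d\mu$ have Hermite components $F_j$. The inequality then reads $\mathsf W^2(\mu,\nu)\le4\sum_{j\ge1}\|F_j\|_2^2/j$.

**(I4)** (Bakry and Émery 1985; Otto and Villani 2000.) If $\mu$ has density $e^{-V}$ on an interval and $V''\ge1$, then $\mathsf W^2(\nu,\mu)\le\int\big((\log\frac{d\nu}{d\mu})'\big)^2d\nu$. This applies to $\mu=\chi_d$.

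## 9 Proofs

### 9.1 Proof of Theorem 1

*The bound.* A mechanism without equilibria pays $V_B\le\widehat V$. Otherwise apply Lemma 2. Using affine functions $\ell_m$ as multipliers, its minimum equals

$$\min_{p\in\Delta(S),\,\sigma}\ \sup_{(\ell_m)}\Big\{\sum_mp_m\big[W_u(x_m)+\ell_m(x_m)\big]-\sum_m\mathbb E\big[\sigma(m|\theta)\ell_m(\theta)\big]\Big\}.$$

The strategy enters only through its point in the compact convex set $Z$. By the minimax theorem, this equals

$$\sup_{(\ell_m)}\Big\{\min_m\big[W_u(x_m)+\ell_m(x_m)\big]-\mathbb E\max_m\ell_m(\theta)\Big\}.$$

Taking $\phi=\max_m\ell_m$ shows that it is at most $\widehat V$.

*Attainment.* Fix $u,\phi,\sigma$ and $\varepsilon>0$. Delete the unused messages. If only one remains, split it into two copies. Number the messages from 1. Choose $\pi_m$ with $u_A(\pi_m)=u$ and $u_P(\pi_m,x_m)\ge W_u(x_m)-\varepsilon$.

By Assumption 1, the convex image of $\Delta(\mathcal A)$ under $(u_A,\psi_0,\dots,\psi_d)$ lies in no hyperplane. So some lottery $\beta_0$ maps to its interior. Put

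$$\alpha_m=\chi\pi_m+(1-\chi)\beta_0,\qquad L=\min_m\big[u_P(\alpha_m,x_m)+\phi(x_m)\big].$$

Let $\ell_m\le\phi$ be an affine piece of $\phi$ that is active at $x_m$. Define the affine test

$$t_m(x)=u_P(\alpha_m,x)+\ell_m(x)-L.$$

By interiority, for small $\delta>0$ there are lotteries $\beta_m$ with

$$u_P(\beta_m,\cdot)=u_P(\beta_0,\cdot)-\delta t_m,\qquad u_A(\beta_m)=u_A(\beta_0)+\begin{cases}\delta&m=1,\\-\delta&m\ne1.\end{cases}$$

After $m$, follow $\pi_m$ with probability $\chi$. Otherwise let the reviewer choose between $\beta_0$ and $\beta_m$. At mean $x$, the option $\beta_0$ is optimal exactly when $t_m(x)\ge0$. Since $t_m(x_m)\ge0$, the profile $(\sigma,\alpha)$ is an equilibrium.

Now take any equilibrium, with probabilities $p'_m$ and means $x'_m$. Message 1 gives the agent at least $u'=\chi u+(1-\chi)u_A(\beta_0)$. Every other message gives at most $u'$, and one of them is on path. So all on-path messages give exactly $u'$.

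The reviewer therefore chooses $\beta_0$ after each on-path message, which implies $t_m(x'_m)\ge0$. By Jensen's inequality,

$$\sum_mp'_mu_P(\alpha_m,x'_m)\ge L-\sum_mp'_m\phi(x'_m)\ge L-\mathbb E\phi(\theta).$$

Let $\chi\to1$ and $\varepsilon\to0$, and take the supremum in (1). ∎

### 9.2 Proofs of Propositions 1 and 2

*Proposition 1.* Given a strategy with at most two messages, choose an affine $\phi$ that makes $W_u+\phi$ equal at its means. The expression in (1) is then $\sum p_mW_u(x_m)$. So $\widehat V\ge\overline V_2$.

Conversely, fix $u,\phi,\sigma$. Some strategy with at most two messages has all its means among those of $\sigma$. This is immediate if $\bar\theta$ is one of them. Otherwise let $x^-<\bar\theta<x^+$ be the nearest means on each side. Merge the messages on each side, and garble the result until its means are $x^-$ and $x^+$.

The minimum in (1) is at most the average of $W_u+\phi$ under this strategy. That average is at most $\overline V_2+\mathbb E\phi(\theta)$. ∎

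*Proposition 2.* Fix $u$. Each state $\theta$ is a vertex of a polytope. So some affine $\ell_\theta$ equals $-W_u$ at $\theta$ and lies below $-W_u$ at the other states. With $\phi=\max_\theta\ell_\theta$ and full revelation, the expression in (1) equals $\mathbb EW_u(\theta)$. ∎

### 9.3 Proof of Theorem 2(a)

A mechanism without equilibria pays $-d$, so suppose there is one. Note that $W_u(x)\le|x|^2-d$.

Let $\sigma^*$, with probabilities $p^*$, minimize $\sum p_m|x_m|^2$ over the set $P$ of Lemma 2. Call the minimum $v$, and shrink $S$ to the messages that $\sigma^*$ uses. Under $\sigma^*$, let $x$ be the random posterior mean, and put

$$e=\theta-x,\qquad\varepsilon=\mathbb E|e|^2=d-v>0.$$

The guarantee is at most $-\varepsilon$. It suffices to prove $\varepsilon\ge c\,d^{-1/3}$ when $\varepsilon$ is below a small absolute constant.

**Step 1: a convex certificate.** Consider the points

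$$\Big(\big(p_m-\mathbb E\sigma(m|\theta),\ p_mx_m-\mathbb E[\sigma(m|\theta)\theta]\big)_{m\in S},\ \ \sum_mp_m|x_m|^2-v+t\Big).$$

Here $\sigma$ is any strategy on $S$, $t\ge0$, and $p\in\mathbb R^S$ satisfies $\sum p_m=1$ and $\sum p_mx_m=0$. These points form a convex subset of $\mathcal H\times\mathbb R$, where $\mathcal H$ is the space of arrays that sum to zero over $m$.

The set contains the origin. By minimality, it contains no point $(0,-t)$ with $t>0$. So it has a supporting hyperplane at the origin. That is, there are affine functions $\ell_m$ and $\kappa\ge0$ with

$$\sum_mp_m\big[\ell_m(x_m)+\kappa|x_m|^2\big]-\sum_m\mathbb E[\sigma(m|\theta)\ell_m(\theta)]\ge\kappa v$$

for all such $p,\sigma$, and equality holds at $(p^*,\sigma^*)$. Moreover, either $\kappa>0$ or the $\ell_m$ are not all equal.

Varying $\sigma$ shows that, almost surely, $\sigma^*$ sends $m$ only where $\ell_m$ is maximal. Varying $p$ shows that $\ell_m(x_m)+\kappa|x_m|^2$ is an affine function of $x_m$. Subtract this affine function from every $\ell_m$, and define

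$$F_m=\ell_m+\kappa|\cdot|^2,\qquad F=\max_mF_m.$$

Then $F$ is convex and not identically zero, and $F_m(x_m)=0$. Almost surely, $F$ and $\nabla F$ agree at $\theta$ with $F_m$ and $\nabla F_m$ for the message $m$ that is sent. Expanding the quadratic $F_m$ gives

$$\mathbb E[F\mid m]=\kappa\,\mathbb E[|e|^2\mid m],\qquad F^-\le|\nabla F|\,|e|+\kappa|e|^2.\tag{2}$$

**Step 2: two preliminary bounds.** Put $s=\|F\|_2>0$. Gaussian integration by parts gives

$$I:=\mathbb E\langle\theta,\nabla F\rangle=\mathbb E\big[F\,(|\theta|^2-d)\big].$$

Every convex $G$ satisfies

$$\langle\theta,\nabla G(\theta)\rangle\ge G(\theta)-G(0)\ge G(\theta)-\mathbb EG.\tag{3}$$

Applying this to $\max_m\ell_m$ gives $I\ge2\kappa d$. Cauchy–Schwarz gives $I\le s\sqrt{2d}$. Hence $\kappa\le s/\sqrt d$.

Let $Y=|\theta|+|x|$, so that $|e|\le Y$. On the event $Y>4\sqrt d$,

$$Y\le2(|\theta|-\sqrt d)^++2(|x|-\sqrt d)^+.$$

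Gaussian concentration and Jensen's inequality then give $\mathbb E[Y^6;\,Y>4\sqrt d]\le C$. By Cauchy–Schwarz,

$$\mathbb E[|e|^2Y^2]\le J:=16d\varepsilon+C\sqrt\varepsilon.\tag{4}$$

The ratio $J/d$ is small because $\varepsilon$ is small.

**Step 3: the negative part of $F$ is large.** The distinct polyhedra $\{F=F_m\}$ partition $\mathbb R^d$ up to null sets, and each message lies in one of them. Conditional on such a polyhedron $K$, the state is log-concave and $F$ is a polynomial of degree at most two. By (2),

$$\mathbb E[|F|\mid K]=2\,\mathbb E[F^-\mid K]+\kappa\,\mathbb E[|e|^2\mid K].$$

Apply (I1) on each $K$ and average:

$$s^2\le C\|F^-\|_2^2+C\kappa^2\,\mathbb E|e|^4\le C\|F^-\|_2^2+Cs^2J/d.$$

So $s\le C\|F^-\|_2$. By (I2), $s\le C\,\mathbb E|F|=C(2\mathbb EF^-+\kappa\varepsilon)$. Since $\kappa\le s$ and $\varepsilon$ is small, $s\le C_1\mathbb EF^-$ for an absolute constant $C_1$.

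**Step 4: $I$ is large.** Let $t_0=2C_1s$ and $\Omega=\{-t_0<F<0\}$. We have $\mathbb E[F^-;F\le-t_0]\le s^2/t_0$, so $\mathbb E[F^-;\Omega]\ge s/(2C_1)$. By (2) and Cauchy–Schwarz,

$$\mathbb E[|\nabla F|^2;\Omega]\ge c\,s^2/\varepsilon.$$

Let $H(t)=\min\{t_0,(t+t_0)^+\}$. For smooth convex $F$, integration by parts gives

$$\mathbb E[H(F)\langle\theta,\nabla F\rangle]=\mathbb E\big[H'(F)|\nabla F|^2+H(F)\Delta F\big]\ge\mathbb E[|\nabla F|^2;\Omega].$$

The inequality between the outer terms extends to our $F$ by mollification and Fatou's lemma.

By (3) and $0\le H\le t_0$, the left side is at most $t_0I+t_0\,\mathbb E(F-\mathbb EF)^-\le t_0(I+s)$. Therefore

$$I+s\ge c\,s/\varepsilon.\tag{5}$$

**Step 5: $I$ is small.** By (2), (4) and $J\le d$,

$$I=\mathbb E\big[F\,(|\theta|^2-|x|^2)\big]+\kappa\,\mathbb E\big[|e|^2(|x|^2-d)\big]\le s\sqrt J+\kappa J\le2s\sqrt J.$$

With (5), this gives $c\le\varepsilon^2J=16d\varepsilon^3+C\varepsilon^{5/2}$. Since $\varepsilon$ is small, $d\varepsilon^3\ge c$. ∎

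### 9.4 Proof of Theorem 2(b)

Assumption 1 holds, and $W_u(x)=|x|^2-d$ whenever $u\le b(x)$. A strategy has finitely many means, so one $u$ serves for all of them. By Theorem 1, it suffices to find a score $\phi$ and a strategy whose means all satisfy

$$|x_m|^2+\phi(x_m)\ge d+\mathbb E\phi(\theta)-Cd^{-1/3}.\tag{6}$$

For bounded $d$, take $\phi=0$ and $C$ large. So let $d$ be large. Call a quantity *negligible* if it is $O(d^{-j})$ for every $j$, uniformly in all other parameters. Put

$$\tau_0=d^{-1/3},\qquad r=\tau_0\sqrt d=d^{1/6},\qquad\Lambda=(\log d)^2,\qquad\mathcal T=[\tau_0,2\tau_0].$$

For a unit vector $\omega$, let $p(\tau)$ be the normalized measure of the spherical cap $\{g:\langle g,\omega\rangle>\tau\}$. Then

$$h(\tau):=-p'(\tau)=c_d(1-\tau^2)^{(d-3)/2},\qquad\tfrac12\le c_d\le\sqrt d.$$

Let $N=\lceil\Lambda/p(\tau_0)\rceil$. Since $p(\tau_0)\ge\tau_0h(2\tau_0)$, we have $N\le e^{Cr^2}$.

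Draw independent uniform unit vectors $g_1,\dots,g_N$, and let $M(\theta)=\max_i\langle g_i,\theta\rangle$. *Cell $i$* is the cone on which $g_i$ attains the maximum. Write $\theta=R\omega$ with $R=|\theta|$, and put $\tau=M(\omega)$ and $T=M(\theta)=R\tau$. Averaged over the $g_i$, the variable $\tau$ has density

$$f=N\bar kh,\qquad\text{where }\bar k=(1-p)^{N-1}.$$

**Lemma 3.** *Let $\tau\sim f$ and $R\sim\chi_d$ be independent.*

*(i) $\Pr(\tau\notin\mathcal T)$ is negligible.*

*(ii) Some $\tau_*\in\mathcal T$ satisfies $\mathbb E(\tau-\tau_*)^2\le Cd^{-4/3}$.*

*(iii) One can construct $R'\sim\chi_d$, independent of $R\tau$, with $\mathbb E(R-R')^2\le Cd^{-1/3}$.*

*Proof.* On $[\tau_0,1)$ we have $(\log h)'\le-(d-3)\tau_0$. Integrating,

$$p(t')\le p(t)\,e^{-(d-3)\tau_0(t'-t)}\qquad\text{for }\tau_0\le t\le t'.\tag{7}$$

(i) We have $\Pr(\tau<\tau_0)=(1-p(\tau_0))^N\le e^{-\Lambda}$. Also $\Pr(\tau>2\tau_0)\le Np(2\tau_0)\le(\Lambda+1)e^{-cr^2}$.

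(ii) Define $\tau_*\in\mathcal T$ by $Np(\tau_*)=1$. When $\tau\ge\tau_0$, (7) gives

$$|\tau-\tau_*|\le\frac{|\log(Np(\tau))|}{(d-3)\tau_0}.$$

The variable $Np(\tau)$ has density $(1-t/N)^{N-1}\le e^{-t/2}$ on $[0,N]$. So its logarithm has bounded second moment. The event $\tau<\tau_0$ contributes a negligible amount.

(iii) Write $f'/f=A-B$, where

$$A=\frac{(N-1)h}{1-p},\qquad B=\frac{(d-3)\tau}{1-\tau^2},\qquad A'=-AB-\frac{A^2}{N-1}.$$

The density $f$ vanishes to high order at $\pm1$, so $\int(\tau^2Af)'=0$. This says

$$\tfrac{N-2}{N-1}\,\mathbb E[\tau^2A^2]=2\,\mathbb E[\tau A(\tau B-1)].$$

Hence $\|\tau A\|_2\le4(\|\tau B\|_2+1)$.

On $\mathcal T$ we have $|\tau B|\le Cr^2$. Using $f\le Nh$ for $|\tau|>\frac12$ gives $\mathbb E(1-\tau^2)^{-4}\le C$. So, by (i) and Cauchy–Schwarz, the contribution to $\|\tau B\|_2$ from outside $\mathcal T$ is negligible. It follows that $\mathbb E(1+\tau f'/f)^2\le Cr^4$.

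Given $R\tau=t$, the density of $R$ relative to $\chi_d$ is proportional to $R^{-1}f(t/R)$. Its logarithmic derivative is $-(1+\tau f'/f)/R$. For each $t$, couple this conditional law optimally with $\chi_d$. The resulting $R'$ is independent of $R\tau$. By (I4),

$$\mathbb E(R-R')^2\le\mathbb E[R^{-2}]\cdot Cr^4=\frac{Cr^4}{d-2}\le Cd^{-1/3}.\qquad∎$$

**Lemma 4.** *Let $\tau\in\mathcal T$. Two caps of measure $p(\tau)$ with centers $\omega,\omega'$ intersect in measure at most $p(\tau)e^{-cr|\omega-\omega'|}$.*

*Proof.* Project a uniform unit vector onto a plane containing $\omega$ and $\omega'$. The projection is rotation invariant, and its length exceeds $t$ with probability $(1-t^2)^{(d-2)/2}$.

Let $\Gamma(\vartheta)=(1-\tau^2/\cos^2\vartheta)_+^{(d-2)/2}$ on $[0,\pi/2)$, and zero beyond. In polar coordinates, caps whose centers are at angle $\alpha$ intersect in measure $\pi^{-1}\int_{\alpha/2}^\infty\Gamma$. The case $\alpha=0$ gives $p(\tau)$.

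The function $\Gamma$ is log-concave, and so is its tail integral. The intersection therefore has measure at most

$$p(\tau)\exp\Big(-\frac\alpha2\cdot\frac{\Gamma(0)}{\int_0^\infty\Gamma}\Big).$$

Finally, $\Gamma(\vartheta)/\Gamma(0)\le e^{-(d-2)\tau^2\vartheta^2/2}$ gives $\Gamma(0)/\int_0^\infty\Gamma\ge cr$, and $\alpha\ge|\omega-\omega'|$. ∎

**Lemma 5.** *There are unit vectors $g_1,\dots,g_N$ and a set of "good" cells whose complement has negligible probability, such that conditional on any good cell:*

*(i) the law of $\tau$ is within negligible total variation of $f$;*

*(ii) one can construct a finitely valued random vector $y$, independent of $T$, with $\mathbb E|\theta-y|^2\le Cd^{-1/3}$.*

*Proof.* **Step 1: slices of a cell.** Fix $i$ and $g_i$. Write $\omega=\tau g_i+\sqrt{1-\tau^2}\,z$, where $z$ is a unit vector in $g_i^\perp$. Let $K_\tau$ be the set of $z$ for which $\omega$ lies in cell $i$, and let $k(\tau)$ be its normalized measure.

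The cell has probability $\int kh$. Within it, $\tau$ has density proportional to $kh$, and $z$ is uniform on $K_\tau$ given $\tau$. Writing $\mathbb E_g$ for expectation over the other $g_j$, we have $\mathbb E_gk=\bar k$.

Let $D(\tau)$ be the squared Wasserstein distance between the standard Gaussian on $g_i^\perp$ and the same Gaussian conditioned to have direction in $K_\tau$. Set $D=0$ if $k=0$. The independent coupling gives $D\le2d$.

For $s\in[0,1]$, let $z,z'$ be the directions of two $s$-correlated standard Gaussian vectors in $g_i^\perp$. Put $\Sigma(\tau,s)=\Pr(z,z'\in K_\tau)$. Then $\Sigma(\tau,s)=\sum_j s^jw_j$, where $w_j$ is the squared norm of the $j$th Hermite component of the cone's indicator, and $w_0=k^2$. By (I3) and $1/j\le2/(j+1)$,

$$k^2D\le8\int_0^1(\Sigma-k^2)\,ds.\tag{8}$$

**Step 2: mean and variance of $\Sigma$.** Let $\tau\in\mathcal T$. Let $U$ be the union of the two caps of measure $p(\tau)$ centered at the points $\omega,\omega'$ that correspond to $z,z'$. Both directions lie in $K_\tau$ exactly when no other $g_j$ lies in $U$.

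The component of the second Gaussian vector orthogonal to $z$ has length $\sqrt{1-s^2}$ times a $\chi_{d-2}$ variable. So $|z-z'|\ge\frac12\sqrt{1-s}$ outside an event of probability $Ce^{-cd}$. By Lemma 4, the caps then overlap in measure at most $qp$, where $q=e^{-cr\sqrt{1-s}}$. Since $1-2p+qp\le(1-p)(1-(1-q)p)$,

$$\mathbb E_g\Sigma\le\bar k\,\big(1-(1-q)p\big)^{N-1}+Ce^{-cd}.\tag{9}$$

Let $U'$ be an independent copy of $U$, and let $|U|$ denote normalized measure. Then

$$\operatorname{Var}_g\Sigma=\mathbb E\Big[(1-|U\cup U'|)^{N-1}-\big((1-|U|)(1-|U'|)\big)^{N-1}\Big]\le N\,\mathbb E|U\cap U'|\le C\Lambda e^{-cr}.$$

The last inequality applies the overlap bound with $s=0$ to four pairs of caps. Since $k=\Sigma(\tau,1)$, the variance bound also holds for $k$.

On $\mathcal T$ we have $\bar k\ge e^{-2(\Lambda+1)}$. Because $r$ is a power of $d$ and $\Lambda=(\log d)^2$, the error

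$$\eta(\tau)=\bar k^{-2}\Big(|k-\bar k|+\int_0^1|\Sigma-\mathbb E_g\Sigma|\,ds\Big)$$

has negligible expectation, uniformly on $\mathcal T$.

**Step 3: choosing the vectors.** For $\tau\in\mathcal T$, use (8) and (9) if $k\ge\bar k/2$. Otherwise use $kD\le2d|k-\bar k|$. In both cases,

$$kD\le16\int_0^1\Big[\big(1-(1-q)p\big)^{N-1}-(1-p)^{N-1}\Big]ds+Cd\,\bar k\eta+Ce^{-cd}/\bar k.$$

Integrate over $\mathcal T$ against $Nh\,d\tau=N|dp|$. The bracket is nonnegative, and $N$ times its integral over $p\in[0,1]$ is at most $\frac1{1-q}-1$. Moreover,

$$\int_0^1\Big(\frac1{1-q}-1\Big)ds=\int_0^1\frac{2t\,dt}{e^{crt}-1}\le\frac C{r^2}.$$

Define $\delta_i=\int_{\mathcal T}f\eta+N\int_{\mathcal T^c}(k+\bar k)h$. Using $D\le2d$ outside $\mathcal T$, we obtain

$$\int|Nkh-f|\le\delta_i,\qquad N\int kDh\le\frac C{r^2}+Cd\,\delta_i.\tag{10}$$

By Step 2 and Lemma 3(i), the $\delta_i$ have a common negligible expectation, say $\nu^2$. Fix distinct vectors $g_1,\dots,g_N$ for which the average of the $\delta_i$ is at most $\nu^2$. Call cell $i$ good if $\delta_i\le\nu$.

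At least $(1-\nu)N$ cells are good. By (10), each has probability at least $(1-\nu)/N$, so the remaining cells have total probability at most $2\nu$. Also by (10), each good cell satisfies (i), and $\mathbb ED(\tau)\le C/r^2$ conditional on it.

**Step 4: constructing $y$.** Condition on a good cell. It is a cone, so $R\sim\chi_d$ is independent of $(\tau,z)$.

Multiply $z$ by a fresh $\chi_{d-1}$ variable to obtain $\zeta$. Given $\tau$, couple $\zeta$ optimally with a standard Gaussian $\zeta'$, without using $R$. The direction $z'$ of $\zeta'$ is then independent of $(R,\tau)$. We have $|z-z'|\le2|\zeta-\zeta'|/|\zeta|$, and $|\zeta|^2\ge d/2$ outside a negligible event. So

$$\mathbb E|z-z'|^2\le\frac C{dr^2}=Cd^{-4/3}.$$

Next, apply the randomization of Lemma 3(iii) to $(R,\tau)$, with fresh randomness. By (i), the joint law of $T$ and the output is within negligible total variation of $\operatorname{Law}(T)\otimes\chi_d$. A maximal coupling conditional on $T$ changes the output with negligible probability. It yields $R'\sim\chi_d$ exactly independent of $T$.

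The pair $(R,R')$ is within negligible total variation of the pair in Lemma 3(iii), and all their fourth moments are $O(d^2)$. Hence $\mathbb E(R-R')^2\le Cd^{-1/3}$ still holds.

Since $z'$ is independent of $(T,R')$, the vector

$$y=R'\Big(\tau_*g_i+\sqrt{1-\tau_*^2}\;z'\Big)$$

is independent of $T$. It satisfies

$$|\theta-y|\le|R-R'|+R\big(C|\tau-\tau_*|+|z-z'|\big).$$

Here $R$ is independent of $(\tau,z,z')$ and $\mathbb ER^2=d$. With (i) and Lemma 3(ii), this gives $\mathbb E|\theta-y|^2\le Cd^{-1/3}$. Finally, replace $y$ by a finitely valued function of itself that is close to it in $L^2$. Independence is preserved. ∎

**Completing the proof.** Put $\xi=d^{-2}$, $\lambda=4d^4$ and $\phi=\lambda M$. It remains to perturb the reports so that (6) holds for every message.

Condition on a good cell $i$. Let $x_y=\mathbb E[\theta\mid y]$ and $w(y)=\min\{|x_y|^2,4d\}$, and let $\bar w=\mathbb Ew(y)$. We have $\mathbb E|x_y|^2\ge d-\mathbb E|\theta-y|^2$. By Jensen's inequality, the truncation costs at most $\mathbb E(R^2-4d)^+$, which is negligible. So

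$$\bar w\ge d-Cd^{-1/3}.$$

Let $\bar T_i$ be the mean of $T$ on the cell. By independence, $\langle g_i,x_y\rangle=\bar T_i$ for every $y$. By Lemma 5, $\bar T_i$ differs negligibly from the unconditional mean $\mathbb EM(\theta)$.

Let $\iota=\pm1$ indicate whether $T$ is above or below its median on the cell. The variable $T$ has no atoms, so $\mathbb E\iota=0$. The density of $\chi_d$ is bounded by an absolute constant, and $\tau\ge\tau_0$ with probability at least $\frac12$. Therefore

$$\beta:=\mathbb E[\iota T]=\mathbb E|T-\operatorname{median}T|\ge c\tau_0\ge1/d.$$

The function $n(y)=(\bar w-w(y))/(\lambda\xi\beta)$ has mean zero and satisfies $|n|\le1$.

Define the strategy as follows.

- In good cell $i$, the agent reports $(i,y)$ with probability $1-\xi$.
- With probability $\xi$, he instead reports $(i,\tilde y)$, drawing $\tilde y$ with probability $\Pr(y=\tilde y)\,(1+\iota\,n(\tilde y))$.
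- In the remaining cells, which have negligible total probability $\delta$, he draws a report independently from the overall distribution of reports sent in good cells.

Since $\mathbb E\iota=0$, the redraw does not change the probability of any report. The posterior mean after $(i,y)$ is therefore

$$x=(1-\delta)\big[(1-\xi)x_y+\xi v_y\big]+\delta v_0.$$

Here $v_y=\mathbb E[\theta(1+\iota\,n(y))]$ is computed on cell $i$ with $y$ held fixed, and $v_0$ is the mean state on the remaining cells. They satisfy $|v_y|\le2\sqrt d$, $|v_0|\le\sqrt d$ and $\langle g_i,v_y\rangle=\bar T_i+\beta n(y)$. It follows that

$$\phi(x)\ge\lambda\langle g_i,x\rangle\ge\mathbb E\phi(\theta)+\bar w-w(y)-\text{a negligible term}.$$

Also $|x|\ge\sqrt{w(y)}-4(\xi+\delta)\sqrt d$, which gives $|x|^2\ge w(y)-16(\xi+\delta)d$. Adding the two bounds,

$$|x|^2+\phi(x)\ge\mathbb E\phi(\theta)+\bar w-C/d\ge d+\mathbb E\phi(\theta)-Cd^{-1/3}.$$

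This is (6). ∎

## References

Bakry, D., and M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry* 10.

Bester, H., and R. Strausz (2001). Contracting with imperfect commitment and the revelation principle: the single agent case. *Econometrica* 69.

Carbery, A., and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Chakraborty, A., and R. Harbaugh (2010). Persuasion by cheap talk. *American Economic Review* 100.

Chzhen, E., C. Denis, M. Hebiri, L. Oneto, and M. Pontil (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.

De, A., S. Nadimpalli, and R. Servedio (2022). Convex influences. *ITCS*.

Dworczak, P., and A. Kolotilin (2024). The persuasion duality. *Theoretical Economics* 19.

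Dworczak, P., and G. Martini (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127.

Iakovlev, A. (2026). Adversarial elicitation. arXiv:2602.13645.

Jackson, M., and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.

Kleiner, A., B. Moldovanu, P. Strack, and M. Whitmeyer (2024). The extreme points of fusions. Working paper.

Lipnowski, E., and D. Ravid (2020). Cheap talk with transparent motives. *Econometrica* 88.

Lipnowski, E., and D. Ravid (2026). Communicating about endogenous issues. arXiv:2609.00380.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Otto, F., and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

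Paouris, G., and P. Valettas (2018). A Gaussian small deviation inequality for convex functions. *Annals of Probability* 46.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations* 24.

Strack, P., and K. H. Yang (2024). Privacy-preserving signals. *Econometrica* 92.
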